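# Rounds, Degrees, and the Largest Possible Boost of the Error Exponent for Actively Learning Homogeneous Ising Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tandon, and Tan showed that active sampling multiplies the error exponent for learning a homogeneous Ising tree by at least $1.4$ when the edge correlation $\rho$ is at least $0.8$. Their algorithm, Active-LATHE, has two phases, and its analysis requires the number of nodes $p$ to be at least $82$ times the maximal degree $d$. They asked for an impossibility result. We determine the largest possible factor, up to absolute constants, for every $p$, $d$, $\rho$ and every number $r$ of sampling rounds. It is
$$\min\Big\{\max\big\{p(pd)^{-1/r},\;p^{1-1/\lceil r/2\rceil}\big\},\ \ \max_{s\in\mathbb N}\min\big\{pd^{-1/s},\;\tfrac1s\log\tfrac{2}{1-\rho}\big\}\Big\},$$
and it is attained without knowledge of $\rho$. In particular, a two-phase algorithm gains at most $O(\sqrt{p/d})$, while three rounds give unbounded gains with no assumption on the degree. On unrestricted trees, $2k$ rounds are only as good as $2k-1$, up to a constant. With unlimited rounds, the optimal factor tends to exactly $p/3$ as $\rho\to1$, for every $p\ge3$.

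## 1 Introduction

A tree-structured graphical model can be recovered from independent samples by the Chow–Liu algorithm [2]. Its error probability decays exponentially in the number of samples, at a rate called the *error exponent* [3]. For an Ising tree in which all edges have the same correlation $\rho$, this exponent is known in closed form, and it vanishes as $\rho\to1$ [4].

An *active* learner chooses which nodes to observe in each sample and pays for each observed node. Zhang, Tandon, and Tan [1] found that this helps even when all edges are statistically identical. Active-LATHE first samples the whole tree and then spends the remaining budget on the nodes that are still in doubt. If $p\ge82d$, it multiplies the passive exponent by at least a factor $c_\rho$, which increases from $1$ to $1.4$ with $\rho$.

That result does not say how large $c_\rho$ could be on a tree of a given size. It also leaves open whether the ratio $p/d$ matters to the problem or only to the analysis, and whether further phases would help. We show that one formula answers all three questions.

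### 1.1 Main Contributions

Let $c_r^*$ be the ratio of the best exponent that an $r$-round algorithm can guarantee to the passive exponent.

Theorem 1 determines $c_r^*$ up to absolute constants, with no limit taken in $p$, $d$, $r$ or $\rho$. Its two-round case reads
$$c_2^*\asymp\min\Big\{\sqrt{p/d},\ \log\tfrac2{1-\rho}\Big\},$$
and the upper bound applies to Active-LATHE. So a two-phase algorithm can have a large gain only if $p/d$ is large. A third round removes this restriction.

Theorem 2 gives the exact limit $c_\infty^*\to p/3$ as $\rho\to1$. For the $300$-node trees simulated in [1], the limiting factor is $100$, compared with the guarantee of $1.4$.

### 1.2 Why do rounds and degrees matter?

The following picture is informal and is not used in the proofs. When $\rho$ is near $1$, the two ends of an edge rarely disagree. A disagreement, which we call a *flip*, shows on which side of that edge each observed node lies. Misleading evidence requires two simultaneous flips. The learner's main risk is therefore an edge that stays quiet.

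Suppose that the learner aims for a gain $G$. It must survive the event that about $G$ edges stay quiet in the first round. A quiet edge at a node of degree $d$ leaves about $d$ neighbors in doubt, since each could be attached to either end. A second and final round must then cover $Gd$ nodes, so it can sample each of them only $p/(Gd)$ times as often as the passive learner does. This forces $G\lesssim\sqrt{p/d}$.

With more rounds there are two jobs. The learner must make the quiet edges flip, and it must place the doubtful neighbors. One round shrinks either job by a factor of about $p/G$. On a star, both jobs have size about $p$, and each takes a whole number of rounds. This produces the term $\lceil r/2\rceil$.

### 1.3 Related Works

Tan, Anandkumar, Tong, and Willsky [3] analyzed the error exponent of the Chow–Liu algorithm, and Tandon, Tan, and Zhu [4] evaluated it for homogeneous Ising trees. Active selection of undirected models was studied by Vats, Nowak, and Baraniuk [5] and by Dasarathy, Singh, Balcan, and Park [6]. Scarlett and Cevher [7] proved lower bounds in the same sampling model. Their bounds use Fano's inequality and concern a fixed error probability. The closest work is [1], and we know of no published improvement of its exponent.

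Limited adaptivity has been studied for bandits and pure exploration [8, 9], and for tree reconstruction from combinatorial queries [10].

Some of our ingredients have precedents. Contracting the edges that are too short to resolve is an idea from phylogenetics; see Daskalakis, Mossel, and Roch [11]. Bresler and Karzand [12] also extract guarantees from a Chow–Liu tree that may be wrong. Change of measure for adaptive experiments goes back to Chernoff [13], and Komiyama, Tsuchiya, and Honda [14] describe fixed-budget exponents through a game played in batches.

### 1.4 Paper Outline

Section 2 defines the problem. Section 3 gives the algorithms and the theorems, and Section 4 works out special cases. Section 5 derives the theorems from six lemmas. Section 6 concludes, and Section 7 proves the lemmas.

## 2 Preliminaries and problem statement

Logarithms are natural, $[p]=\{1,\dots,p\}$ and $\mathbb N=\{1,2,\dots\}$. The KL divergence is $D(\cdot\|\cdot)$, and numerical arguments stand for Bernoulli laws. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants. The *split* of an edge of a tree is the partition of the nodes into two parts obtained by deleting that edge.

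### 2.1 System Model

Fix $p\ge3$ and $2\le d\le p-1$. Let $\mathfrak T_{p,d}$ be the set of trees on $[p]$ with maximal degree at most $d$. For $\rho\in(0,1)$, put
$$\theta=\frac{1-\rho}2,\qquad \Lambda=\log\frac1\theta,\qquad \kappa=\log\frac1{1-\theta}\in[\theta,2\theta].$$

The homogeneous zero-field Ising model $P_T$ on $\{\pm1\}^p$ is generated as follows. The value $X_1$ is uniform. Each edge $uv$ of $T$ independently *flips*, meaning $X_u\ne X_v$, with probability $\theta$. Nodes at distance $k$ therefore disagree with probability $\theta_k=(1-\rho^k)/2$.

### 2.2 Problem Statement

A *query* is a nonempty set $S\subseteq[p]$. It costs $|S|$ and returns the coordinates in $S$ of a fresh sample from $P_T$. We write $P_T^S$ for the law of the answer. As in [1], the total cost may never exceed $np$.

In each *round*, the algorithm announces a list of queries and then receives the answers. The list, including its length, may depend on earlier rounds and on private randomness. We write $r=\infty$ when the number of rounds is unrestricted.

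**Definition 1 (Optimal exponent and gain).** The exponent of a sequence of events $\mathcal A(n)$ is $\liminf_n-\frac1n\log\Pr(\mathcal A(n))$. The optimal exponent is
$$K_r^*=K_r^*(p,d,\rho)=\sup\ \liminf_{n\to\infty}-\frac1n\log\max_{T\in\mathfrak T_{p,d}}\Pr\nolimits_T(\hat T\ne T),$$
where the supremum is over algorithms with at most $r$ rounds. These algorithms may know $\rho$. The optimal gain is $c_r^*=K_r^*/K_{\rm passive}(\rho)$, with $K_{\rm passive}$ as in Proposition 1 below.

Like the guarantee of [1], this criterion asks for one factor that holds on every tree of the class.

## 3 Structure Learning Algorithms and Main Results

### 3.1 Passive Structure Learning Algorithm

Given samples that all contain a node set $A$, let $N(uv)$ be the number of them in which $X_u\ne X_v$. The simplified Chow–Liu (SCL) tree on $A$ is a minimum spanning tree for the weights $N$.

**Proposition 1** (Tandon, Tan, and Zhu [4, Theorems 1 and 2]). *For every tree $T$, the event that the SCL tree of $n$ full samples differs from $T$ has exponent*
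$$K_{\rm passive}(\rho)=-\log\Big(1-\theta\big(1-\sqrt{1-\rho^2}\big)\Big).$$

It follows that
$$\tfrac12\theta\rho^2\le K_{\rm passive}\le2\theta\rho^2,\qquad \lim_{\rho\to1}K_{\rm passive}/\theta=1. \tag{1}$$

### 3.2 Active Structure Learning Algorithms

#### 3.2.1 A limited number of rounds

Root $T$ at node $1$. Each node $w\ne1$ has the *task* of finding its parent. The state of this task is a set $A_w\ni w$ and a node $o_w\in A_w\setminus\{w\}$. The task is *valid* if $A_w$ is connected in $T$ and the first step on the path from $w$ to $o_w$ leads to the parent of $w$. Initially $A_w=[p]$ and $o_w=1$. If a valid task has $|A_w|=2$, then $o_w$ is the parent.

**Trimming a task at threshold $t$.** Compute the SCL tree on $A_w$ from the samples assigned to $w$ in the current round. Delete its edges of weight greater than $t$, and call the resulting components *atoms*. Let $C$ be the atom containing $w$.

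- If $o_w\in C$, replace $A_w$ by $C$.
- Otherwise, let $C'$ be the next atom on the SCL path from $w$ to $o_w$. Replace $A_w$ by $C\cup C'$, and replace $o_w$ by any node of $C'$.

**Sharing queries between tasks.** Overlapping tasks should share queries, but the queries should also stay small. At the start of round $j$, let
$$U_j=\{w\ne1:|A_w|\ge3\},\qquad \mu_j(v)=|\{w\in U_j:v\in A_w\}|,\qquad \Phi_j(\gamma)=\sum_{v}\min\{\gamma,\mu_j(v)\}.$$
Set $\gamma_1=1$, and define real numbers
$$\gamma_j=\min\{\gamma\ge\gamma_{j-1}:\Phi_j(\gamma)\ge2|U_j|\}\ \ (j\ge2),\qquad B_j=\Phi_j(\gamma_j),\qquad \sigma_j=B_j/\gamma_j. \tag{2}$$
The minimum exists because $\Phi_j(p)\ge3|U_j|$. If each task in $U_j$ is selected with probability $1/\gamma_j$, the union of the selected sets has expected size at most $\sigma_j$.

**Algorithm 1** (inputs $n,p,d$ and a finite $r$).

1. Take $m=\lfloor n/2\rfloor$ full samples and compute their SCL tree. Let $\hat\theta$ be its total weight divided by $(p-1)m$. If $\hat\theta=0$ or $\hat\theta>1/32$, return this tree.
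2. Choose $s\in\mathbb N$ to maximize $\min\{pd^{-1/s},\,s^{-1}\log(1/\hat\theta)\}$, and put $t=n\hat\theta/(320s)$. Assign the $m$ samples to every task, and trim every task.
3. For $j=2,\dots,r$, as long as $U_j\neq\emptyset$:
   - (a) Put $\beta_j=B_j/(40ps)$. If $\beta_2+\dots+\beta_j>1/4$, abort.
   - (b) Put $\alpha_j=\beta_j+\frac1{4r}$, $M_j=\alpha_jnp/\sigma_j$ and $x=1/\gamma_j$.
   - (c) For every nonempty $W\subseteq U_j$, query $\bigcup_{w\in W}A_w$ exactly $\lfloor M_jx^{|W|}(1-x)^{|U_j|-|W|}\rfloor$ times. Assign these samples to each task in $W$.
   - (d) Trim every task in $U_j$.
4. Return the edges $\{w,o_w\}$ for $w\ne1$.

Round 1 is the case of Step 3(c) with $\gamma_1=1$, $B_1=\sigma_1=p$, $\alpha_1=1/2$ and $M_1=n/2$. Round $j$ costs at most $M_j\sigma_j=\alpha_jnp$, and $\sum_j\alpha_j\le1$, so the budget is respected. Every executed round satisfies
$$M_j/\gamma_j=\alpha_jnp/B_j\ge n/(40s). \tag{3}$$

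#### 3.2.2 An unlimited number of rounds

For $|C|\ge2$ and any node $z$, the subroutine $\mathrm{Wait}(C,z)$ queries $C\cup\{z\}$ until the answer is not constant on $C$. It then returns $\{v\in C:X_v=X_z\}$, which is a nonempty proper subset of $C$.

The procedure $\mathrm{Learn}(C)$ does nothing if $|C|=1$. Otherwise it takes the following steps.

1. Pick $z\in C$. Put $C_1=\mathrm{Wait}(C,z)$ and $C_2=C\setminus C_1$.
2. For $i=1,2$, pick $z_i\in C_{3-i}$. Starting from $A=C_i$, replace $A$ by $\mathrm{Wait}(A,z_i)$ until a single node $u_i$ remains.
3. Record the edge $u_1u_2$, and run $\mathrm{Learn}(C_1)$ and $\mathrm{Learn}(C_2)$.

**Algorithm 2.** Run independent passes of $\mathrm{Learn}([p])$ until the next query would exceed the budget. Return a most frequent output of the completed passes.

### 3.3 The Main Results

Define
$$G_r=\max\big\{p(pd)^{-1/r},\ p^{1-1/\lceil r/2\rceil}\big\},\qquad G_\infty=p,\qquad L=\max_{s\in\mathbb N}\min\big\{pd^{-1/s},\ \Lambda/s\big\}.$$

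**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $p\ge3$, $2\le d\le p-1$, $\rho\in(0,1)$ and $r\in\mathbb N\cup\{\infty\}$,*
$$c\min\{G_r,L\}\le c_r^*(p,d,\rho)\le C\min\{G_r,L\}.$$
*The lower bound is attained by Algorithm 1, which does not use $\rho$.*

**Theorem 2.** *For all $p\ge3$, $2\le d\le p-1$ and $\rho\in(0,1)$, we have $K_\infty^*\le\frac p3\log\frac2{1+\rho}$. Moreover,*
$$\lim_{\rho\to1}c^*_\infty(p,d,\rho)=\frac p3 .$$
*The limit is attained by Algorithm 2, which uses neither $\rho$ nor $d$. The upper bound holds even if the learner is told the unlabeled shape of the tree, whatever that shape is.*

## 4 Illustrations of the Results

Taking $s=r$ in the definition of $L$ gives $L\ge\min\{G_r,\Lambda/r\}$. For each fixed $r$, the optimal gain is therefore of order $\min\{G_r,\Lambda\}$. Table 1 lists the order of $G_r$.

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
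|---|---|---|---|---|---|---|---|
| Bounded degree | $1$ | $p^{1/2}$ | $p^{2/3}$ | $p^{3/4}$ | $p^{4/5}$ | $p^{5/6}$ | $p$ |
| All trees | $1$ | $1$ | $p^{1/2}$ | $p^{1/2}$ | $p^{2/3}$ | $p^{2/3}$ | $p$ |

*Table 1: Order of the optimal gain as $\rho\to1$.*

**Two phases.** Active-LATHE takes an adaptively chosen number of full samples, followed by one round of other queries. By Remark 1 in Section 7, every algorithm of this form has gain $O(\min\{\sqrt{p/d},\Lambda\})$. Algorithm 1 with $r=2$ has this form and attains that order.

**Three rounds.** For every $d$, we have $G_3\ge\sqrt p$ and $L\ge\min\{\sqrt p,\Lambda/2\}$. When $\Lambda\le\sqrt p$, three rounds thus give a gain of order $\Lambda$ on all trees, and further rounds improve it by at most a constant factor.

**Gains linear in $p$.** A gain of order $p$ is possible exactly when $r=\Omega(\log p)$ and $\Lambda=\Omega(p\log d)$. In particular, the limit in Theorem 2 is approached only at very strong correlations.

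## 5 Proof Overview

### 5.1 Preliminaries

In the analysis, we regard each answer as part of a full sample, so that the flips of all edges are defined. Given a collection of samples and a set $F$ of edges of $T$, let $Y_F$ be the set of samples in which an odd number of edges of $F$ flip. If $F$ is the path from $u$ to $v$, then $|Y_F|=N(uv)$.

**Definition 2 (Regular samples).** A collection of samples is *$\tau$-regular* if
$$|Y_F|\ge|Y_{\{f\}}|+\tfrac12|Y_{F\setminus\{f\}}|-2\tau\qquad\text{whenever } f\in F\subseteq\mathcal E(T). \tag{4}$$

**Definition 3 (Quiet edges).** An edge $f$ of $T$ is *quiet for* $w\in U_j$ in round $j$ if it flips at most $M_j\theta/(2\gamma_j)$ times in the samples assigned to $w$ in that round. Let $m_j(f)$ be the number of such $w$, and put
$$\psi_j=\sum_f\min\{1,m_j(f)/\gamma_j\},\qquad y_j=4\psi_j/\sigma_j,\qquad \Xi=\sum_j\alpha_jy_j .$$
The last sum is over the executed rounds.

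**Definition 4 (Clean run).** A run of Algorithm 1 is *clean* if it proceeds past Step 1, all tasks remain valid, and every edge of $T$ inside an atom formed for a task $w$ is quiet for $w$ in that round.

Write $\Gamma=\min\{G_r,L\}$, and note that $\log2\le\Gamma\le\min\{p,\Lambda\}$.

### 5.2 Proof of Theorem 1

The first lemma controls the initial estimate.

**Lemma 1.** *If $\theta\le1/16$, the event $\hat\theta\notin[\theta/4,2\theta]$ has exponent at least $p\theta/24$. If $\theta>1/16$, the event $\hat\theta\le1/32$ has exponent at least $\theta/16$.*

The second shows that trimming is reliable even when the SCL tree is wrong.

**Lemma 2.** *(a) If $\theta\le1/16$, any fixed number of independent samples fails to be $\tau$-regular with probability at most $p2^p\theta^\tau$.*

*(b) Suppose that a valid task is trimmed using $\tau$-regular samples and a threshold $t\ge8\tau$. Then the task remains valid, each atom is connected in $T$, and each edge $f$ of $T$ inside an atom has $N(f)\le2t$.*

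The next two show that $\Xi$ is rarely large, and that it must be large if the algorithm fails.

**Lemma 3.** *There is a constant $C_p$, depending only on $p$, such that $\Pr(p\Xi\ge z)\le C_p^{\,r}e^{-n\theta z/64}$ for all $z>0$.*

**Lemma 4.** *If a clean run, all of whose atoms are connected in $T$, does not return $T$, then*
$$p\Xi\ge\min\{G_r/8,\ pd^{-1/s}/16\}.$$

**Lower bound.** We may assume that $r$ is finite, since $r=\lceil2\log_2p\rceil$ gives $G_r\ge p/2$.

First consider errors made in Step 1. If $\theta>1/64$, they have exponent at least $K_{\rm passive}/2$ by Proposition 1, and $\Gamma\le\log64$. If $\theta\le1/64$, they have exponent at least $p\theta/24$ by Lemma 1.

Next consider errors made after Step 1. If $\theta>1/16$, they have exponent at least $\theta/16$ by Lemma 1, and $\Gamma\le\log16$. So let $\theta\le1/16$. Outside an event of exponent at least $p\theta/24$, we have $\theta/4\le\hat\theta\le2\theta$. Then $\frac34\Lambda\le\log(1/\hat\theta)\le\frac32\Lambda$, so the chosen $s$ satisfies
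$$\min\{pd^{-1/s},\Lambda/s\}\ge L/2. \tag{5}$$
Define the deterministic number $\tau=n\theta L/(20480\Lambda)$. By (3) and (5),
$$8\tau\le\frac{n\theta}{1280s}\le t,\qquad 2t\le\frac{n\theta}{80s}\le\frac{M_j\theta}{2\gamma_j}.$$

Apply Lemma 2(a) to each task in each round, conditionally on the earlier rounds. Outside an event of exponent at least $\theta L/20480$, all the assigned collections are $\tau$-regular. By Lemma 2(b), the run is then clean and its atoms are connected. By Lemma 4 and (5), an error now requires $p\Xi\ge\Gamma/32$. By Lemma 3, this event has exponent at least $\theta\Gamma/2048$.

Since $\theta\ge K_{\rm passive}/2$, each of these exponents is at least an absolute constant times $\Gamma K_{\rm passive}$.

**Upper bound.** We use four impossibility results.

**Lemma 5.** *For all $p,d,\rho$ and all $r,s\in\mathbb N$:*

- *(a) $K_\infty^*\le\kappa p/3$, even if the shape of the tree is known;*
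- *(b) $K_\infty^*\le6\theta\rho\log\frac{1-\theta}\theta$;*
- *(c) $K_\infty^*\le6\theta pd^{-1/s}+24\theta\Lambda/s$;*
- *(d) $K_r^*\le192\,\theta G_r$.*

If $\rho<1/2$, then $\log\frac{1-\theta}\theta\le4\rho$. Part (b) and (1) give $c_r^*\le48$, which suffices because $\Gamma\ge\log2$.

If $\rho\ge1/2$, then $K_{\rm passive}\ge\theta/8$. Let $s^*$ be the least $s$ with $pd^{-1/s}\ge\Lambda/s$. If $s^*=1$, then $L=\Lambda$, and (b) gives $K_\infty^*\le6\theta L$. Otherwise $s=s^*-1$ satisfies $pd^{-1/s}\le L$ and $\Lambda/s\le2\Lambda/s^*\le2L$, so (c) gives $K_\infty^*\le54\theta L$. Combining this with (d), or with (a) when $r=\infty$, gives $K_r^*\le192\,\theta\Gamma$. ∎

### 5.3 Proof of Theorem 2

**Lemma 6.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that $2p^2\sqrt\theta<1$. On every tree, the error exponent of Algorithm 2 is at least*
$$\theta\cdot\min\Big\{(1-\delta)\frac p3-\varepsilon p^2\Big(p+\log\frac1\delta\Big),\ \ \varepsilon\log\frac1{2p^2\sqrt\theta}\Big\}.$$

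Divide by $K_{\rm passive}$ and use (1). Letting $\theta\to0$, then $\varepsilon\to0$, and then $\delta\to0$ shows that the gain of Algorithm 2 has lower limit at least $p/3$. Lemma 5(a) is the stated upper bound, and $\kappa/\theta\to1$. ∎

## 6 Concluding Remarks and Future Work

We have determined the order of the largest factor by which active sampling can boost the error exponent on homogeneous Ising trees of any given size. The ratio $p/d$ assumed large in [1] does govern two-phase algorithms, but it need not be large once a third round is allowed.

The constants in Theorem 1 are far from optimized, and we do not claim that Algorithm 1 outperforms Active-LATHE at moderate correlations or sample sizes. Exact constants for finite $r$ remain open, as does the optimal number of rounds for a tree of a prescribed shape.

## 7 Appendices

### 7.1 Proof of Lemma 1

For a tree $T'$, let $N(T')$ be its total weight in the first $m$ samples. Then $N(T)$ is binomial with mean $\nu=(p-1)m\theta$. By the Chernoff bounds, $N(T)\in[\nu/2,2\nu]$ except with probability at most $2e^{-\nu/8}$.

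The likelihood ratio of $T'$ to $T$ is $(\frac{1-\theta}\theta)^{N(T)-N(T')}$, and it has mean one under $T$. If $\theta\le1/16$, Markov's inequality gives
$$\Pr\big(N(T')\le N(T)-\nu/4\big)\le e^{-\nu/4}.$$
A union bound over $T'$ shows that $\min_{T'}N(T')\in[\nu/4,2\nu]$ outside an event of exponent at least $(p-1)\theta/16\ge p\theta/24$.

If $\theta>1/16$ and $\hat\theta\le1/32$, some pair has $N(uv)\le m\theta/2$. Every pair disagrees with probability at least $\theta$, so this has probability at most $p^2e^{-m\theta/8}$. ∎

### 7.2 Proof of Lemma 2

(a) Fix $f\in F$, and condition on the flips of all edges other than $f$. Put $k=|Y_{F\setminus\{f\}}|$ and $Z=|Y_{\{f\}}\cap Y_{F\setminus\{f\}}|$. Then $Z\sim\mathrm{Bin}(k,\theta)$ and $|Y_F|=|Y_{\{f\}}|+k-2Z$. So (4) fails only if $Z>k/4+\tau$. By Markov's inequality for $\theta^{-Z}$, this has probability at most
$$(2-\theta)^k\theta^{k/4+\tau}\le(2\theta^{1/4})^k\theta^\tau\le\theta^\tau .$$
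There are at most $p2^p$ pairs $(f,F)$.

(b) Let $T_A$ be the subtree of $T$ induced by $A=A_w$, and let $\hat T_A$ be the SCL tree on $A$. For an edge $g$ of $\hat T_A$, let $\mathcal P(g)$ be the path in $T_A$ between its ends.

Some edge $e(g)\in\mathcal P(g)$ crosses the split of $g$. Since $\hat T_A$ has minimum weight, $N(e(g))\ge N(g)$. Applying (4) to $e(g)\in\mathcal P(g)$ gives $|Y_{\mathcal P(g)\setminus\{e(g)\}}|\le4\tau$ and the first inequality below. Applying (4) to $\mathcal P(g)\setminus\{e(g)\}$ then gives the second:
$$N(g)\ge N(e(g))-2\tau,\qquad N(f)\le6\tau\ \text{ for all } f\in\mathcal P(g)\setminus\{e(g)\}. \tag{6}$$

Let $e$ be an edge of $T_A$ with $N(e)>t$. We claim that exactly one edge of $\hat T_A$ crosses its split. At least one does, because $\hat T_A$ is connected. Any such edge $g$ has $e\in\mathcal P(g)$, so (6) forces $e(g)=e$ and $N(g)>6\tau$.

Suppose that two distinct edges $g=uv$ and $g'=u'v'$ cross, with $u$ and $u'$ on the same side. By (6), $u$ and $u'$ are joined in $T_A$ by edges of weight at most $6\tau$, and so are $v$ and $v'$. The ends of any pair of weight at most $6\tau$ are joined in a minimum spanning tree by edges of weight at most $6\tau$. Hence $\hat T_A$ contains a walk from $u$ to $v$ that uses $g'$ and avoids $g$. This is impossible in a tree, which proves the claim. The unique crossing edge has the same split as $e$.

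It follows that every deleted edge $g$ of $\hat T_A$ has the same split as $e(g)$. By (6), every edge $e$ of $T_A$ with $N(e)>t+2\tau$ arises from a deleted edge in this way.

In either tree, two nodes lie in the same component exactly when no deleted split separates them. Two components are adjacent exactly when one deleted split separates them. The atoms are therefore the components of $T_A$ after the edges $e(g)$ are deleted, and they have the same adjacencies in both trees. In particular, they are connected in $T$, and their internal edges have weight at most $t+2\tau\le2t$.

If $o_w\in C$, the task clearly remains valid. Otherwise $C\cup C'$ is connected in $T$. The paths from $w$ to the old and the new $o_w$ both use the unique edge between $C$ and $C'$, so they have the same first step. ∎

### 7.3 Proof of Lemma 3

Condition on the rounds before an executed round $j$, and drop the index $j$. Fix a pattern $(\mathcal M_f)_f$, where $\mathcal M_f\subseteq U$ is the set of tasks for which $f$ is to be quiet. Write
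$$m_f=|\mathcal M_f|,\qquad x=1/\gamma,\qquad u_f=1/\max\{1,xm_f\},\qquad \psi=\sum_fu_fxm_f.$$
Let $W_\ell$ be the set of tasks assigned to sample $\ell$, and let $\xi_{f\ell}$ indicate a flip of $f$ in that sample. Then
$$Z=\sum_{f,\ell}u_f\,|W_\ell\cap\mathcal M_f|\,\xi_{f\ell}$$
is a sum of independent nonnegative terms. If the pattern occurs, then $Z\le\sum_fu_fm_fM\theta x/2=M\theta\psi/2$.

Under the weights in Step 3(c), $|W\cap\mathcal M_f|$ is $\mathrm{Bin}(m_f,x)$. Allowing for rounding, $\mathbb EZ\ge M\theta\psi-p^22^p$. The second moments of the terms of $Z$ sum to at most
$$M\theta\sum_fu_f^2\big(xm_f+(xm_f)^2\big)\le2M\theta\psi .$$
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the pattern has probability at most
$$e^{M\theta\psi/8}\,\mathbb Ee^{-Z/4}\le\exp\Big(M\theta\psi\big(\tfrac18-\tfrac14+\tfrac1{16}\big)+p^22^p\Big)=e^{p^22^p}e^{-M\theta\psi/16}.$$

There are at most $2^{p^2}$ patterns. Hence $\mathbb E[e^{M_j\theta\psi_j/16}\mid\text{earlier rounds}]\le C_p$, where $C_p=2^{p^2}e^{p^22^p}$. Since $M_j\psi_j=np\alpha_jy_j/4$, iterating over the rounds gives $\mathbb Ee^{np\theta\Xi/64}\le C_p^{\,r}$. Markov's inequality completes the proof. ∎

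### 7.4 Proof of Lemma 4

We use (2) also for the state after the last executed round, if some task is still unfinished.

**Step 1: Invariants.** We claim that, as long as $U_j\ne\emptyset$,
$$\gamma_j\le d,\qquad 2\le B_j\le2p,\qquad \sigma_j\text{ is nonincreasing in }j. \tag{7}$$

For $w\in U_j$, the set $A_w$ contains the edge from $w$ to its parent. These $|U_j|$ edges are distinct, and a node $v$ lies on at most $\min\{d,\mu_j(v)\}$ of them. Thus $\Phi_j(d)\ge2|U_j|$, and $\gamma_j\le d$ follows by induction.

The sets $A_w$ only shrink, so $\mu_j$ is nonincreasing, while $\gamma_j$ is nondecreasing. Hence $\sigma_j=\sum_v\min\{1,\mu_j(v)/\gamma_j\}$ is nonincreasing. Finally, $B_1=p$, and for $j\ge2$,
$$2\le B_j=\max\{\Phi_j(\gamma_{j-1}),2|U_j|\}\le\max\{B_{j-1},2p\}.$$

**Step 2: Progress in one round.** For $w\in U_{j+1}$, the new set $A_w$ has at least three nodes and consists of at most two atoms. So at most one of these atoms is a singleton. Every other node of $A_w$ lies on an edge that was quiet for $w$ in round $j$. Therefore
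$$\mu_{j+1}(v)\le\sum_{f\ni v}m_j(f)+\epsilon(v)$$
for some numbers $\epsilon(v)\ge0$ with $\sum_v\epsilon(v)\le|U_{j+1}|\le B_{j+1}/2$.

Apply the subadditive function $\min\{\gamma_{j+1},\cdot\}$, sum over $v$, and move the term $B_{j+1}/2$ to the left. This gives
$$B_{j+1}\le4\sum_f\min\{\gamma_{j+1},m_j(f)\}. \tag{8}$$
Dividing by $\gamma_{j+1}\ge\gamma_j$ yields
$$\sigma_{j+1}\le4\psi_j=y_j\sigma_j. \tag{9}$$
If $\psi_j<1$, then $m_j(f)<\gamma_j$ for every $f$. In that case (8) also gives
$$B_{j+1}\le4\gamma_j\psi_j=y_jB_j. \tag{10}$$

A clean run can fail only by leaving a task unfinished after round $r$ or by aborting.

**Step 3: A task is unfinished after round $r$.** Put $\Sigma=y_1+\dots+y_r$. By (7) and (9), $2/d\le\sigma_{r+1}\le p\,y_1\cdots y_r$. The AM–GM inequality gives $\Sigma\ge r(pd)^{-1/r}$.

Let $a=\lceil r/2\rceil$. We claim that also $\Sigma\ge ap^{-1/a}$. If not, the product of any $k\ge a$ of the $y_j$ is at most $(\Sigma/k)^k<1/p$. For every $j\ge a$, (9) then gives $4\psi_j\le p\,y_1\cdots y_j<1$. So (10) applies in rounds $a,\dots,r$. There are at least $a$ of these rounds, whence
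$$B_{r+1}\le2p\,y_a\cdots y_r<2,$$
contrary to (7).

Together, the two bounds give $p\Sigma\ge rG_r/2$. Since $\alpha_j\ge1/(4r)$, we obtain $p\Xi\ge G_r/8$.

**Step 4: The run aborts.** Put $R=2d^{1/s}$, and call an executed round *fast* if $y_j\le1/R$. By (7) and (9), a round preceded by $i$ fast rounds has $B_j=\gamma_j\sigma_j\le dpR^{-i}$. This is at most $p2^{-i}$ when $i\ge s$. The sum of $B_j$ over the fast rounds is therefore at most $2ps+p\le3ps$.

The round that triggers the abort has $B_j\le2ps$. So this round and the fast rounds contribute at most $5/40$ to $\sum_j\beta_j$, which exceeds $1/4$. The other rounds have $\sum\alpha_j\ge\sum\beta_j>1/8$ and $y_j>1/R$. Hence $p\Xi\ge p/(8R)=pd^{-1/s}/16$. ∎

### 7.5 Proof of Lemma 5

#### 7.5.1 Additional Definitions and Results

A *simulator* answers the $\ell$-th query $S_\ell$ with a draw from a law $Q_\ell$. This law belongs to a finite family that does not depend on $n$. It may be chosen using the earlier answers and all queries announced so far. The *charge* of a tree $T$ in a run is
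$$J(T)=\sum_\ell D(Q_\ell\|P_T^{S_\ell}).$$

**Lemma 7.** *Suppose that, in every run of an algorithm against a simulator, two distinct trees in $\mathfrak T_{p,d}$ have charge at most $n\eta$. The two trees may depend on the run. Then the worst-case error exponent of the algorithm is at most $\eta$.*

*Proof.* Fix the algorithm's private randomness. Let $Q(\omega)$ and $\Pr_T(\omega)$ be the probabilities of a transcript $\omega$ under the simulator and under $T$. Under $Q$, the quantity $\log\frac{Q(\omega)}{\Pr_T(\omega)}-J(T)$ is a sum of at most $np$ uniformly bounded martingale differences.

By Chebyshev's inequality and a union bound, there is a constant $C'$ such that, with $Q$-probability at least $1/2$, this quantity is at most $C'\sqrt n$ for all $T$. The constant depends on neither $n$ nor the private randomness.

For each such $\omega$, one of the two trees differs from the output. That tree satisfies $\Pr_T(\omega)\ge e^{-n\eta-C'\sqrt n}Q(\omega)$. Summing over $\omega$ and averaging over the private randomness gives
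$$\sum_T\Pr\nolimits_T(\hat T\ne T)\ge\tfrac12e^{-n\eta-C'\sqrt n}.$$
The number of trees does not depend on $n$. ∎

To *freeze* a set $F$ of edges of $T$ is to condition on none of them flipping. Write $P_{T,F}$ for the resulting law. Since $P_T\ge(1-\theta)^{|F|}P_{T,F}$ pointwise,
$$D(Q\|P_T^S)\le\kappa|F|+D(Q\|P^S_{T,F}). \tag{11}$$
We use two kinds of alternatives to a base tree $T$.

**Swaps.** For an edge $e$, let $T^e$ be obtained by exchanging the labels of its ends. It has the same shape as $T$, and $T^e\ne T$ because $p\ge3$. If $F\cup\{e\}$ is a matching, then $P_{T^e,F}$ is the image of $P_{T,F}$ under the exchange of these two coordinates. Hence
$$P^S_{T,F}=P^S_{T^e,F}\qquad\text{if } e\in F \text{ or } S\cap e=\emptyset. \tag{12}$$

**Moves.** The *$(h,b)$-caterpillar* consists of a path on $p-2hb$ nodes, of which $h$ are called hubs, together with $2b$ leaves at each hub. The leaves at hub $k$ are the *anchors* $v_{k,1},\dots,v_{k,b}$ and the *movers* $w_{k,1},\dots,w_{k,b}$. The alternative $T_{i,k,l}$ detaches $w_{k,l}$ from its hub and attaches it to $v_{k,i}$. If $h(2b+1)\le p$ and $2b+2\le d$, all these trees exist and lie in $\mathfrak T_{p,d}$.

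Freezing an anchor means freezing the edge to its hub. For any set $F$ of such edges,
$$D\big(P^S_{T,F}\,\|\,P^S_{T_{i,k,l},F}\big)\le\begin{cases}0&\text{if } w_{k,l}\notin S\text{ or } v_{k,i}\text{ is frozen},\\ \theta/2&\text{if } v_{k,i}\notin S,\\ \theta\Lambda&\text{always.}\end{cases} \tag{13}$$

To see this, note that the two full laws differ only in the conditional law of the mover, and that they coincide if the anchor is frozen. This gives the first case. If the anchor is not frozen, their divergence is $\theta D(\theta\|1-\theta)\le\theta\Lambda$, which gives the third. After that anchor is marginalized out, their divergence is $D(\theta_1\|\theta_2)$. The second case then follows from the $\chi^2$ bound, which gives for every $k\ge1$
$$D(\theta_k\|\theta_{k+1})\le\frac{4\theta^2\rho^{2k}}{1-\rho^{2k+2}}\le\frac{2\theta\rho^2}{(1+\rho)(1+\rho^2)}\le\frac\theta2. \tag{14}$$

#### 7.5.2 Part (a)

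Take any tree $T$ in the class and any edge $e$. Answer a query with $|S|\ge3$ from $P_{T,\{e\}}$. By (11) and (12), it charges each of $T$ and $T^e$ at most $\kappa$. A query of size one has the same law under both trees and can be answered at no charge.

For a query of size two, the distances between its nodes in $T$ and $T^e$ differ by at most one. Answer from the tree in which the distance is smaller. By (14), each tree is charged at most $\theta/2$.

Every query thus charges each tree at most $\kappa|S|/3$. Lemma 7 gives the bound, and its proof here involves only the two trees $T$ and $T^e$, which have the same shape.

#### 7.5.3 Part (b)

Let $T$ be a path, and answer every query from $P_T$. The path has at least $p/3$ disjoint edges. In every run, one of them, say $e$, therefore meets at most $3n$ queries. By (12), only these queries charge $T^e$.

The swap replaces at most two edges by pairs at distance two in $T$. So each of these queries charges at most
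$$D(P_T\|P_{T^e})\le2(\theta_2-\theta_1)\log\tfrac{1-\theta}\theta=2\theta\rho\log\tfrac{1-\theta}\theta .$$
Since $J(T)=0$, Lemma 7 gives the bound.

#### 7.5.4 Part (c)

Put $R=d^{1/s}$. If $R<8$, the bound follows from (a). Otherwise $d\ge8$. Let $T$ be the $(h,b)$-caterpillar with $b=\lfloor d/2\rfloor-1$ and $h=\lfloor p/(2b+1)\rfloor$. Then
$$hb\ge p/6,\qquad H:=\sum_{i=1}^b\frac1i\ge\log(b+1)\ge\tfrac12\log d .$$

Given a query $S$, let $q_k$ be the number of anchors of hub $k$ in $S$. Freeze all $v_{k,i}$ with $i\le q_k/R$, and answer from $P_{T,F}$. Since $|F|\le|S|/R$, the first terms in (11) total at most $\kappa np/R$ over the run. This also bounds $J(T)$.

Now fix a run. We average the second terms in (11) over the alternatives, giving $T_{i,k,l}$ the weight $1/(iHhb)$. The unfrozen anchors of hub $k$ in $S$ have at most $q_k$ distinct indices, all greater than $q_k/R$. The sum of $1/i$ over these indices is at most
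$$1+\log(1+R)\le2\log R\le4H/s.$$
By (13), the average second term for the query $S$ is at most
$$\frac{|S|}{hb}\Big(\frac\theta2+\frac{4\theta\Lambda}s\Big).$$

Summing over the queries, we find an alternative with charge at most $n(\kappa p/R+3\theta+24\theta\Lambda/s)$. Since $\kappa\le2\theta$ and $p/R\ge1$, Lemma 7 gives the bound.

#### 7.5.5 Part (d)

Put $R_*=p/G_r=\min\{(pd)^{1/r},p^{1/\lceil r/2\rceil}\}$. If $R_*<48$, the bound follows from (a). Otherwise, let $R\ge2$ be the largest power of two not exceeding $R_*/24$. Then
$$R>R_*/48,\qquad R^r\le pd/24,\qquad R^{\lceil r/2\rceil}\le p/24. \tag{15}$$
By Lemma 7, it suffices to find in every run two trees with charge at most $2\kappa np/R$.

We may assume that there are exactly $r$ rounds, some possibly empty. The simulator starts with an ordered list $I_0$ of $R^r$ alternatives. When the queries of round $j$ are announced, it cuts $I_{j-1}$ into $R$ equal consecutive blocks and keeps one of them as $I_j$. Finally, $I_r$ consists of a single tree $T'$. The *load* of a node set $V$ in a round is $\sum|S\cap V|$, summed over the queries of that round.

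**The case $d\le3$.** Let $T$ be a path. By (15), it has $R^r$ disjoint edges. Let $I_0$ list their swaps.

In round $j$, keep the block whose edges have the smallest load on their ends. For a query $S$, freeze the edges of $I_j$ that meet $S$, and answer from $P_{T,F}$. Then $\sum|F|\le np/R$ over the run. By (11) and (12), both $T$ and $T'$ have charge at most $\kappa np/R$.

**The case $d\ge4$.** Let $b_0$ be the largest power of two not exceeding $d/4$, and put
$$a=\lfloor r/2\rfloor,\qquad b=\min\{b_0,R^a\},\qquad h=R^r/b^2 .$$
Then $h$ is a positive integer and a power of two, and $2b+2\le d$. Since $b_0>d/8$, (15) gives
$$hb=\max\{R^r/b_0,\,R^{r-a}\}\le p/3.$$
Let $T$ be the $(h,b)$-caterpillar. Let $I_0$ list its $hb^2=R^r$ alternatives $T_{i,k,l}$ in lexicographic order of $(i,k,l)$. The simulator answers from $P_{T,F}$, with $F$ chosen as follows.

*Rounds $j\le a$.* The block size $R^{r-j}$ is a multiple of $b$, so different blocks involve disjoint sets of anchors. Keep the block whose anchors have the smallest load. For a query $S$, freeze the anchors of $I_j$ that lie in $S$.

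*Rounds $j>a$.* The size of $I_{j-1}$ is at most $R^{r-a}\le hb$, so it divides $hb$. Hence $i$ is constant on $I_{j-1}$, and different alternatives in $I_{j-1}$ have different movers.

- If $j<r$, keep the block whose movers have the smallest load.
- If $j=r$, there are $R$ alternatives left. Keep the one whose mover lies in the fewest queries over *all* rounds.

In either case, for a query $S$, freeze the anchor of each alternative in $I_j$ whose mover lies in $S$.

We now bound the charges. Over the rounds before the last, $\sum|F|\le np/R$. Let $w$ be the mover of $T'$. It lies in at most $np/R$ queries in total. In the last round, $|F|=\mathbf 1\{w\in S\}$.

By (13), the second term in (11) for $T'$ vanishes in the rounds $j>a$. In the rounds $j\le a$, the anchor of $T'$ is either frozen or absent from $S$, so this term is at most $\frac\theta2\mathbf 1\{w\in S\}$. Therefore
$$\max\{J(T),J(T')\}\le\kappa\,\frac{np}R+\kappa\,\big|\{\ell:w\in S_\ell\}\big|\le\frac{2\kappa np}R .$$
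This proves (d). ∎

**Remark 1.** Suppose that an algorithm takes full samples up to an arbitrary stopping time and then makes one round of other queries. Use the simulator for $r=2$, treating all the full samples as round 1. All blocks have equal load in that round, so the simulator can keep the first block without knowing when the round will end. Hence the bound $192\,\theta G_2=192\,\theta\sqrt{p/d}$ applies to such algorithms, including Active-LATHE. Part (b) applies to all algorithms.

### 7.6 Proof of Lemma 6

Imagine that the passes continue forever, so that they are independent and identically distributed. Each pass records $p-1$ edges and calls Wait at most $p$ times per edge. It therefore makes at most $p^2$ calls.

**Correctness of a pass.** Suppose that $C$ is connected in $T$ and that exactly one edge of $T$ flips in the last sample of $\mathrm{Wait}(C,z)$. That edge lies in $C$. The call returns the side of its split of $C$ that contains the node of $C$ nearest to $z$. By induction, a pass outputs $T$ if all its calls end with exactly one flip.

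A sample is nonconstant on $C$ with probability at least $\theta$, and it has two or more flips with probability at most $p^2\theta^2$. So each call ends with more than one flip with conditional probability at most $p^2\theta$. A pass is therefore wrong with probability at most $p^4\theta$.

**Cost of a call.** For any set $C$, connected or not,
$$\Pr(X\text{ is constant on }C)\le(1-\theta)^{|C|-1}.$$
To see this, root $T$ at a node of $C$ and reveal the nodes of $C$ in order of depth. The parent edge of each new node is independent of the values already revealed and of the value of its parent. So the node takes a prescribed value with conditional probability at most $1-\theta$.

Each query of the call costs at most $|C|+1\le3(|C|-1)$. Conditionally on the past, the total cost $Z$ of the call thus satisfies $\Pr(Z>3p+3u)\le e^{-\kappa u}$ for all $u\ge0$. Since $\kappa\le1$, it follows that
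$$\mathbb E\big[e^{(1-\delta)\kappa Z/3}\mid\text{past}\big]\le e^p/\delta .$$

**Conclusion.** Put $k=\lceil\varepsilon n\theta\rceil$. If fewer than $k$ passes are completed, then the first $k$ passes cost more than $np$. By Markov's inequality, this has probability at most
$$(e^p/\delta)^{kp^2}e^{-(1-\delta)\kappa np/3}.$$
If $i\ge k$ passes are completed and the output is wrong, then at least half of the first $i$ passes are wrong. The probability that this happens for some $i\ge k$ is at most
$$\sum_{i\ge k}2^i(p^4\theta)^{i/2}=\frac{(2p^2\sqrt\theta)^k}{1-2p^2\sqrt\theta}.$$
Taking exponents and using $\kappa\ge\theta$ proves the lemma. ∎

## References

[1] F. Zhang, A. Tandon, and V. Y. F. Tan. Active-LATHE: An active learning algorithm for boosting the error exponent for learning homogeneous Ising trees. arXiv:2110.14341, 2021.

[2] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 14(3), 1968.

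[3] V. Y. F. Tan, A. Anandkumar, L. Tong, and A. S. Willsky. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. *IEEE Trans. Inform. Theory*, 57(3), 2011.

[4] A. Tandon, V. Y. F. Tan, and S. Zhu. Exact asymptotics for learning tree-structured graphical models with side information: Noiseless and noisy samples. arXiv:2005.04354, 2020.

[5] D. Vats, R. Nowak, and R. Baraniuk. Active learning for undirected graphical model selection. *AISTATS*, 2014.

[6] G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park. Active learning algorithms for graphical model selection. *AISTATS*, 2016.

[7] J. Scarlett and V. Cevher. Lower bounds on active learning for graphical model selection. *AISTATS*, 2017.

[8] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

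[9] Y. Peng and Q. Yang. Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245, 2026.

[10] R. Afshar, M. T. Goodrich, P. Matias, and M. C. Osegueda. Reconstructing biological and digital phylogenetic trees in parallel. arXiv:2006.15259, 2020.

[11] C. Daskalakis, E. Mossel, and S. Roch. Phylogenies without branch bounds: Contracting the short, pruning the deep. arXiv:0801.4190, 2008.

[12] G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*, 48(2), 2020.

[13] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30(3), 1959.

[14] J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
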